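\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wcol}{\operatorname{wcol}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\ltp}{\operatorname{ltp}}
\newcommand{\pat}{\operatorname{pat}}
\newcommand{\Elem}{\mathrm{Elem}}

\begin{document}

\title{Join Chains Beyond Trees: First-Order Reasoning with Fixed-Size Hard Attention on Data of Bounded Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attention head can be read as the union bound of a logical join, and chains of joins evaluate tree-structured formulas. Cyclic formulas and predicates with three or more arguments fall outside this picture. We show that the restriction on the formula can be exchanged for a restriction on the data. Fix a graph class of bounded expansion, such as forests or planar graphs, and any first-order formula with one free variable. Then a single network, whose depth, heads and dimension do not depend on the input size, evaluates the formula on every structure over that class, given one fact per token. Such networks also count witnesses and compute weighted union bounds exactly. They are idealized transformers with average-hard attention, causal and unmasked heads, gated ReLU layers, numerical names and positions, and no normalization. They use one start token and no padding. The main new tool builds neighborhood covers of linear total size with a constant number of joins. We also show that, in our network model, bounded degeneracy cannot replace bounded expansion.
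\end{abstract}

\section{Introduction}

How much logic fits into one forward pass of a transformer \cite{vaswani}? Zhang, Chen and Chen \cite{zcc} observed that the product of an attention matrix and a value vector is the union bound of the join $\exists y\,W(x,y)\wedge P(y)$. Their join-chain network evaluates tree-structured existential formulas from the leaves upward, as Yannakakis' algorithm does for acyclic queries \cite{yannakakis}. The size of that network depends only on the formula. They asked how to handle formulas that are not trees, and predicates of three or more variables.

The general constructions that we know of give up this fixed size. Merrill and Sabharwal \cite{ms} evaluate $k$-variable formulas on strings of length $n$ with $n^k$ padding tokens. Yehudai et al.\ \cite{yehudai} count $k$-vertex subgraphs with width $O(n^{2-1/k})$. When an arbitrary graph is supplied through the attention scores, even detecting a directed triangle needs polynomial size \cite{sht}.

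Much relational data is far from arbitrary. Dependency trees, planar graphs, graphs of bounded degree and graphs excluding a fixed minor all form classes of \emph{bounded expansion} \cite{sparsity}. On such classes, first-order formulas \cite{dkt} and their weighted aggregates \cite{torunczyk} can be evaluated in linear sequential time. The published parallel versions first peel the graph in a logarithmic number of rounds. This gives circuits of polynomial size and depth $O(\log n)$ \cite{pst}, and distributed algorithms with $O(\log n)$ rounds for local formulas \cite{blin}. A fixed transformer without padding has only a constant number of rounds and $O(n)$ numbers of storage. Even $n\log n$ stored numbers are too many.

We prove that both limits can be met at once, for every first-order formula and for its weighted union bound (Theorems~\ref{thm:main} and~\ref{thm:transformer}). On data of bounded expansion, this answers both questions of \cite{zcc}, and it allows negation and universal quantifiers as well. The network uses counts to decide which joins to perform, and these choices keep every intermediate table linear in size.

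The proof follows the scheme of Grohe, Kreutzer and Siebertz \cite{gks}, which combines neighborhood covers, the splitter game and rank-preserving locality. Our locality lemma adapts the arguments of \cite{gks,gs26,dt}, and the use of maximal scattered sets in it follows Dreier and Toru\'nczyk \cite{dt}. The inclusion--exclusion step is as in \cite{gs18}. The new ingredient is the cover construction of Lemma~\ref{lem:cover}, which never computes a peeling order. Its analysis extends an inequality of Chiba and Nishizeki \cite{cn}, which also underlies constant-round triangle counting \cite{ls}.

\section{Join-Chain Network with Computed Predicates}

Consider the smallest cyclic formula,
\begin{equation}\label{eq:triangle}
P(x)=\exists y\,\exists z\;E(x,y)\wedge E(y,z)\wedge E(z,x),
\end{equation}
on an undirected planar graph. Joining the first two atoms can produce quadratically many triples, even on a star. The method of \cite{cn} avoids this in three steps.

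\begin{itemize}
\item \textbf{Step 1}: Count the neighbors of every vertex.
\item \textbf{Step 2}: For each edge $(x,y)$, take an endpoint of smaller degree and list its neighbors $z$.
\item \textbf{Step 3}: Keep $(x,y,z)$ if $z$ is also adjacent to the other endpoint, and sum over the triples with the same $x$.
\end{itemize}

In a planar graph, the sum of $\min(\deg x,\deg y)$ over the edges is at most six times the number of edges. Hence all triples fit into the edge tokens, with a constant number per token.

A general formula refers to whole neighborhoods, and these overlap too much to be stored separately. We therefore group the vertices into parts and store one cluster around each part. To enlarge the radius of the clusters, we use the following operation.
\begin{quote}
\emph{Merge operation}: every part chooses, among itself and the adjacent parts, one with the largest cluster. Parts that make the same choice are merged.
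\end{quote}
On data of bounded expansion, each merge lets us increase the radius by one at the cost of a constant factor in total size.

We now specify the input and the network.

\begin{assumption}[Input]\label{ass:input}
A finite structure $\mathfrak A$ over a fixed finite relational signature is given as a list of its $n$ facts $R(a_1,\dots,a_h)$, one per token, in any order and without repetition. Elements are named by integers in $\{1,\dots,n\}$. Each element $a$ has a fact $\Elem(a)$, whose token carries the output for $a$. Each fact $f$ has a real weight $p(f)$, and absent facts have weight $0$.
\end{assumption}

\begin{definition}[Network]\label{def:network}
Every token has a fixed number of integer and real registers. Initially the integer registers hold its position, relation symbol and arguments, and a real register holds its weight. A \emph{join-chain network with computed predicates}, or \emph{network}, is a fixed finite sequence of steps of two kinds.
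\begin{itemize}
\item A \emph{local step} acts identically on every token. It writes an integer constant, the sum, difference or product of two registers, or the $0/1$ result of comparing two integer registers.
\item A \emph{head} writes, at token $x$,
\begin{equation}\label{eq:head}
Z(x)=\sum_{y=1}^n [\mathbf q(x)=\mathbf k(y)]\,V(y),
\end{equation}
where $\mathbf q,\mathbf k$ are tuples of integer registers and $V$ is a register. If $V$ is an integer register, the head may be \emph{causal}, meaning that it sums only over $y\le x$.
\end{itemize}
Integer registers are computed from integer registers only.
\end{definition}

As in \cite{zcc}, the binary predicate of a head is a function of the features of two tokens. There are two differences. Our tokens hold facts, and their integer features have $O(\log n)$ bits. Earlier layers can therefore compute the predicates on which later layers join.

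\section{Logical Expressiveness}

Let $\varphi(x,y_1,\dots,y_\ell)$ be any first-order formula, and let $\alpha_1,\dots,\alpha_s$ be relational atoms in these variables. They define the \emph{query}
\begin{equation}\label{eq:query}
U(a)=\sum_{\bar b\,:\,\mathfrak A\models\varphi(a,\bar b)}\ \prod_{j=1}^s p\bigl(\alpha_j(a,\bar b)\bigr).
\end{equation}
Several tasks are special cases.
\begin{itemize}
\item If $\ell=s=0$, then $U(a)$ is the truth value of $\varphi(a)$.
\item If $s=0$, then $U(a)$ counts the witnesses $\bar b$.
\item If $\ell=s=1$ and $\alpha_1=P(y_1)$, then $U$ is a matrix--vector product. The matrix is any first-order definable binary predicate, and it may be dense.
\item If $\varphi$ is always true, the atoms have distinct symbols, and the facts are independent events with probabilities $p$, then $U$ is the union bound for $\exists\bar y\,\bigwedge_j\alpha_j$.
\end{itemize}

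The \emph{Gaifman graph} of $\mathfrak A$ joins two distinct elements when they occur in a common fact. We use Zhu's characterization of bounded expansion \cite{zhu} as the definition.

\begin{definition}[Bounded expansion]
Given a linear order on the vertices of $G$, a vertex $u$ is \emph{weakly $r$-reachable} from $v$ if $u$ is the least vertex of some path from $v$ to $u$ with at most $r$ edges. Let $\wcol_r(G)$ be the minimum, over all orders, of the largest number of vertices weakly $r$-reachable from one vertex. A class has \emph{bounded expansion} if $\wcol_r$ is bounded on it for every $r$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a class of bounded expansion and let $U$ be a query of the form \eqref{eq:query}. There is one network that outputs $U(a)$ for every element $a$ of every input that satisfies Assumption~\ref{ass:input} and has its Gaifman graph in $\mathcal C$.
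\end{theorem}

The network receives no decomposition or coloring of the input. For example \eqref{eq:triangle}, the choice $\varphi=P$ and $\ell=s=0$ marks the vertices that lie on triangles. Taking the three atoms as the $\alpha_j$ sums the weights of those triangles.

Having few edges is not a sufficient hypothesis. Recall that a graph is \emph{$2$-degenerate} if each of its nonempty subgraphs has a vertex of degree at most two.

\begin{theorem}\label{thm:limit}
There is a query of the form \eqref{eq:query} that no network of Definition~\ref{def:network} computes on all inputs with a $2$-degenerate Gaifman graph.
\end{theorem}

Both proofs are in the appendix.

\section{Multi-Head Attention as an Exact Join}

Attention normalizes its weights, whereas \eqref{eq:head} does not. We now show that the normalization can be undone.

By a \emph{transformer} we mean a fixed sequence of residual sublayers with exact arithmetic and no layer normalization. An attention head has affine query, key and value maps and is either unmasked or causal. It is \emph{average-hard}: it averages the values at the visible positions of maximum dot-product score. A feed-forward sublayer is a gated ReLU \cite{shazeer},
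\[
\mathbf h\mapsto \mathbf h+W_3\bigl(\mathrm{ReLU}(W_1\mathbf h+\mathbf b_1)\odot(W_2\mathbf h+\mathbf b_2)\bigr).
\]
A token is embedded as the vector of its initial registers, extended by zeros. A start token at position $0$ is embedded as the zero vector.

\begin{theorem}\label{thm:transformer}
Under the hypotheses of Theorem~\ref{thm:main}, one transformer with fixed integer weights computes $U$ exactly from the start token and the $n$ fact tokens. If all fact weights lie in $[-1,1]$, the same transformer with softmax attention and scores multiplied by $n^2$ has error $2^{-\Omega(n)}$.
\end{theorem}

The simulation combines known devices: counting against a start token \cite{rasp}, retrieval by a quadratic score \cite{bklp}, and temperature scaling \cite{ysca}.

\begin{IEEEproof}
We simulate the network of Theorem~\ref{thm:main}, writing each result into a fresh coordinate. Affine maps use a constant gate. Products and integer comparisons follow from
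\begin{align*}
uv&=\mathrm{ReLU}(u)\,v-\mathrm{ReLU}(-u)\,v,\\
[u>v]&=\mathrm{ReLU}(u-v)-\mathrm{ReLU}(u-v-1).
\end{align*}
For a head, put $e(y)=[y>0]$. Use the query and key
\[
\bigl(\mathbf q(x),\|\mathbf q(x)\|^2,1\bigr),\qquad
e(y)\bigl(2\mathbf k(y),-1,-\|\mathbf k(y)\|^2\bigr),
\]
with a causal mask if the head is causal. The score is $-e(y)\|\mathbf q(x)-\mathbf k(y)\|^2$. It is maximal exactly at the start token and at the $c$ visible matching tokens. With the value $(eV,e,1-e)$, attention returns $(Z(x),c,1)/(c+1)$.

A second, unmasked head uses the query $(c,1)/(c+1)$ and the key $(2y,-y^2)$. Its score is $(c^2-(y-c)^2)/(c+1)$, which has its unique maximum at position $y=c$. With the value $y+1$, it returns $c+1$. One multiplication then gives $Z(x)$.

For softmax, all exact activations have magnitude $n^{O(1)}$, and every nonmaximal score is at least $1/(n+1)$ below the maximum. On exact inputs, a softmax head therefore has error at most $n^{O(1)}\exp(-n^2/(n+1))$. Each sublayer is $n^{O(1)}$-Lipschitz within distance $1$ of its exact input. There are constantly many sublayers, so the final error is $2^{-\Omega(n)}$.
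\end{IEEEproof}

\section{Discussion}

In the proof, only the final sum depends on the particular formula. Fix the signature, the class, $\ell$, $s$ and a bound on the quantifier rank. All corresponding queries are then linear read-outs of one common token representation. Thus a single encoder of fixed size can support all of these logical tasks.

The result also has a consequence for parallel algorithms. A head amounts to sorting and segmented prefix sums, which take constantly many rounds in the massively parallel computation model \cite{gsz}. Hence, on a class of bounded expansion and for integer weights of $O(\log n)$ bits, every query \eqref{eq:query} takes $O(1)$ rounds with $O(n^\delta)$ words per machine and $O(n)$ words in total, for any fixed $\delta>0$. One instance is counting the copies of a fixed graph in a planar graph.

Our theorems concern expressiveness and say nothing about training. The size of the construction is independent of $n$, but it grows as a tower of exponentials in the formula. Theorem~\ref{thm:limit} applies to the networks of Definition~\ref{def:network}, not to all transformers. We leave open whether unmasked heads alone suffice, and exactly which graph classes admit networks of fixed size.

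\section{Conclusion}

When the data have bounded expansion, a fixed chain of joins on computed predicates evaluates any first-order formula and its weighted union bound. Cycles, higher arities and quantifier alternation increase the size of the network by an amount independent of the input. An idealized transformer executes this chain without padding.

\onecolumn
\appendix

\subsection{Proof of Theorem \ref{thm:main}}

All constants may depend on the signature, on $\mathcal C$ and on $U$. We first reduce the problem to operations on tables of linear size. We then decompose the input repeatedly into smaller graphs and evaluate the query from the last level upward.

\subsubsection{Tables}

A \emph{table} is a list of rows with a fixed number of integer and real columns. A \emph{key} is a tuple of integer columns. A \emph{plan} is a fixed sequence of the following operations, starting from the table of facts.
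\begin{itemize}
\item[(T1)] Apply local steps to each row, discard columns or flagged rows, or concatenate two tables.
\item[(T2)] Attach to each row of $A$ the sum of a column over the rows of $B$ with the same key.
\item[(T3)] Keep one row for each key. We may require it to maximize a column of positive integers of size $O(n)$.
\item[(T4)] Form all pairs of a row of $A$ and a row of $B$ with the same key.
\end{itemize}
Operation (T2) provides counts, lookups and membership tests, and (T3) removes duplicates. A plan is \emph{linear} if all its tables have $O(n)$ rows on the inputs under consideration.

\begin{lemma}\label{lem:plan}
Every linear plan can be executed by a network.
\end{lemma}

\begin{IEEEproof}
Choose an integer $C$ such that $Cn$ bounds all table sizes and all maximized entries. A head computes $n$. Token $y$ hosts the \emph{slots} $in+y$ for $0\le i<C$. For each table, a slot holds one row or is flagged as empty, and empty slots contribute $0$ to every sum.

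A head over slots is simulated by at most $C^2$ heads over tokens. For a causal head, block $i$ reads the earlier blocks without a mask and reads its own block causally. Two primitives follow. A causal sum of ones gives each row its \emph{rank} among the rows with the same key. A slot can \emph{fetch} a row identified by a unique key, using one unmasked head per column.

Operation (T2) is a head. Operation (T1) is local except for concatenation. For that, rank both tables, shift the ranks of the second by the size of the first, and let slot $t$ fetch row $t$.

For (T3) without maximization, keep the rows of rank one. To maximize, first sort the rows by decreasing value as follows. Slot $t$ counts the rows of value $t$. A causal sum and a subtraction give the number of rows of value greater than $t$. Each row fetches this number for its own value and adds its rank among the rows of equal value. The result is its new slot.

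For (T4), rank the rows of $B$ within each key. Each row of $A$ obtains its number $\mu$ of matches and is discarded if $\mu=0$. Causal sums give each remaining row its index and the sum $o$ of $\mu$ over the earlier rows. Mark the slots $o+1$. For $t\le\sum\mu$, slot $t$ counts the marks up to $t$ and fetches the row of $A$ with that index. It then fetches the matching row of $B$ of rank $t-o$.
\end{IEEEproof}

It remains to compute $U$ by a linear plan.

\subsubsection{From facts to a colored graph}

Build a graph $G$ with a vertex for each element, each fact $f$, and each pair $(f,j)$ where $j$ is an argument position of $f$. Join $(f,j)$ to $f$ and to the $j$-th argument of $f$. Give the elements one color, color $f$ by its relation symbol, and color $(f,j)$ by $j$. A linear plan produces the vertex and edge tables of $G$.

Let $h$ be the maximum arity. Take an order of the Gaifman graph in which at most $w$ vertices are weakly $r$-reachable from each vertex, and put all new vertices after the elements. A path in $G$ that witnesses weak reachability of an element induces such a path in the Gaifman graph. That path starts at the initial vertex or at one of the at most $h$ arguments of its fact. A path that witnesses weak reachability of a new vertex contains no element, so it stays among the at most $h+1$ vertices of one fact. Thus $\wcol_r(G)\le hw+h+1$.

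We can therefore fix a nondecreasing sequence $(w_r)$ with $\wcol_r(G)\le w_r$ for all inputs and all $r$. Call any graph with these bounds \emph{sparse}. Subgraphs and disjoint unions of sparse graphs are sparse. A sparse graph with $N$ vertices has at most $w_1N$ edges.

Let $\psi(x,\bar y,\bar z)$ be a first-order formula on $G$ stating that $x,\bar y$ are elements satisfying $\varphi$ and that $z_j$ is the fact $\alpha_j(x,\bar y)$ for each $j$. Put $k=\ell+s$. Define vertex weights $V_i=1$ for $i\le\ell$, and $V_i=p$ for $\ell<i\le k$, with $p=0$ outside the fact vertices. Facts are not repeated, so
\begin{equation}\label{eq:graphquery}
U(a)=\sum_{\bar b\,:\,G\models\psi(a,\bar b)}\ \prod_{i=1}^k V_i(b_i).
\end{equation}
Let $q\ge1$ bound the quantifier rank of $\psi$. For the rest of the proof, fix
\[
M=k+q+1,\qquad \rho_i=8^{iM^2},\qquad r=(2k+4)\rho_q,\qquad D=5^r-1.
\]

\subsubsection{Covers of linear size}

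Two vertex sets \emph{touch} if they intersect or an edge joins them. The \emph{diameter} of a set is that of the subgraph it induces, so a set of finite diameter is connected. Write $N_i(P)$ for the set of vertices at distance at most $i$ from $P$.

\begin{lemma}\label{lem:charge}
Let $(B_j)$ be an indexed family of nonempty vertex sets of diameter at most $d$ in a sparse graph, with every vertex in at most $\kappa$ of them. For any weights $\omega_j\ge0$,
\[
\sum_{(j,l)\,:\,B_j\text{ touches }B_l}\min(\omega_j,\omega_l)\ \le\ 2\kappa\, w_{2d+1}\sum_j\omega_j .
\]
\end{lemma}

\begin{IEEEproof}
Take an order witnessing $\wcol_{2d+1}\le w_{2d+1}$, and let $u_j$ be the least vertex of $B_j$. Suppose that $B_j$ touches $B_l$ and $u_l\le u_j$. A path inside $B_j\cup B_l$ shows that $u_l$ is weakly $(2d+1)$-reachable from $u_j$. For each $j$ there are therefore at most $\kappa w_{2d+1}$ such indices $l$. Charge $\omega_j$ to each of these pairs. The pairs with $u_j\le u_l$ are symmetric.
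\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Given a sparse graph with $O(n)$ vertices, a linear plan computes a partition $\mathcal P$ of its vertices and \emph{clusters} $X(P)\supseteq N_r(P)$ for $P\in\mathcal P$. Each cluster has diameter at most $D$, and $\sum_P|X(P)|=O(n)$. The plan also lists the edges inside each cluster.
\end{lemma}

\begin{IEEEproof}
For $i=0,\dots,r$ we construct a partition $\mathcal P_i$ and clusters $X_i(P)$ with three properties.
\begin{itemize}
\item[(a)] $X_i(P)$ contains $N_i(P)$ and has diameter at most $5^i-1$.
\item[(b)] There are sets $B_i(P)\supseteq P$ of diameter at most $3^i-1$, with every vertex in at most $2^i$ of them.
\item[(c)] $\sum_P|X_i(P)|=O(n)$.
\end{itemize}
The sets $B_i(P)$ are used only in the analysis. For $i=0$, take the partition into singletons and $X_0(P)=B_0(P)=P$.

Given stage $i$, put $\omega(P)=|X_i(P)|$. Each $Q\in\mathcal P_i$ chooses a part $c(Q)$ of maximum weight among the parts that touch it, including $Q$ itself. For every chosen part $c$, define
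\[
P_c=\bigcup_{Q\,:\,c(Q)=c}Q,\qquad
X_{i+1}(P_c)=\bigcup_{P\in\mathcal P_i\,:\,P\text{ touches }P_c}X_i(P).
\]
The sets $P_c$ form $\mathcal P_{i+1}$. Note that $P_c$ need not contain $c$.

\textbf{Property (a).} A vertex of $N_{i+1}(P_c)$ is within distance $i$ of a vertex whose old part touches $P_c$. It therefore lies in $X_{i+1}(P_c)$. If $P$ touches $P_c$, then $P$ touches some $Q$ with $c(Q)=c$, and $Q$ touches $c$. Both $Q$ and $c$ touch $P_c$. Hence any two vertices of the new cluster are linked through at most five old clusters contained in it, with consecutive ones touching. Its diameter is at most $5(5^i-1)+4=5^{i+1}-1$.

\textbf{Property (b).} For every $P\in\mathcal P_i$, put
\[
B'(P)=B_i(P)\cup\bigcup_{Q\,:\,c(Q)=P}B_i(Q).
\]
This set has diameter at most $3(3^i-1)+2=3^{i+1}-1$. Each $B_i(Q)$ is used only in $B'(Q)$ and $B'(c(Q))$, so every vertex lies in at most $2^{i+1}$ of the sets $B'(P)$. Take $B_{i+1}(P_c)=B'(c)$.

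\textbf{Property (c).} Suppose that $P$ touches $P_c$. Then $P$ was available to a part that chose $c$, so $\omega(P)=\min(\omega(P),\omega(c))$. Moreover, $B'(P)\supseteq P$ touches $B'(c)\supseteq P_c$. Lemma~\ref{lem:charge}, applied to the sets $B'(P)$, gives
\begin{equation}\label{eq:growth}
\sum_c|X_{i+1}(P_c)|\ \le\sum_{(P,c)\,:\,P\text{ touches }P_c}\omega(P)\ \le\ 2^{i+2}\,w_{2\cdot3^{i+1}}\sum_P\omega(P).
\end{equation}

\textbf{The plan.} Name a singleton by its vertex, and give $P_c$ the name of $c$. Store the part of each vertex and the table of pairs $(P,u)$ with $u\in X_i(P)$. Relabeling the edges by parts and adding the pairs $(P,P)$ lists all touching parts in $O(n)$ rows. Operation (T2) computes $\omega$, and (T3) computes $c$. Replace each touching pair $(P,Q)$ by $(P,c(Q))$ and remove duplicates. Join the result with the pairs $(P,u)$. The size of this join is exactly the middle sum in \eqref{eq:growth}. Dropping $P$ and removing duplicates gives the new clusters.

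Finally, let $\mu(u)$ be the number of final clusters containing $u$. For each edge, list the clusters of an endpoint with smaller $\mu$, and keep those that also contain the other endpoint. By Lemma~\ref{lem:charge} for singletons, the number of rows listed is
\[
\sum_{uv}\min(\mu(u),\mu(v))=O\Bigl(\sum_u\mu(u)\Bigr)=O(n).
\]
\end{IEEEproof}

\subsubsection{Repeated decomposition}

We construct families $\mathcal F_0,\mathcal F_1,\dots$ of colored subgraphs of $G$, starting with $\mathcal F_0=\{G\}$. The rule below is the path strategy for the splitter game \cite{gks}, with the paths stored at the vertices.

For each $F\in\mathcal F_{j-1}$ and each cluster $X$ in a cover of $F$ from Lemma~\ref{lem:cover}, let $H=F[X]$ and choose a root $v\in X$. Each $u\in X$ stores a path $\pi_j(u)$ in $H$ from $u$ to $v$ with at most $D$ edges. It also inherits the paths $\pi_1(u),\dots,\pi_{j-1}(u)$ that it stored in $F$. Put
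\[
S=X\cap\bigl(\pi_1(v)\cup\dots\cup\pi_j(v)\bigr).
\]
List $S$ as $s_1,s_2,\dots$ using $j(D+1)$ entries, with repetitions and blanks allowed. The \emph{child} $H^*$ is obtained from $H$ by removing all edges incident with $S$. The color of each vertex $u$ is extended by the numbers $\dist_H(u,s_l)$, where blanks and values above $2\rho_q$ are recorded as $\infty$. The children form $\mathcal F_j$. All copies of a vertex keep its weights $V_i$.

A family is stored as a disjoint union, with a key identifying the member to which each row belongs. The key of a child is the key of its parent followed by the name of its part. Lemma~\ref{lem:cover} applies to this union, and its clusters are connected, so each lies in one member. A breadth-first search of constant depth, from one source in every member, takes constantly many lookups and selections on the edge table. Constantly many such searches give the paths and colors. Hence any fixed number of levels is produced by a linear plan, and each level has a fixed finite set of colors.

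\begin{lemma}\label{lem:depth}
Let $w=w_D$ and $m=w!\,(2w+1)^w+1$. Every graph in $\mathcal F_m$ is edgeless.
\end{lemma}

\begin{IEEEproof}
Suppose that a member of $\mathcal F_m$ has an edge. Along its line of ancestors, let $X_1\supseteq\dots\supseteq X_m$ be the vertex sets, $v_j$ the roots, and $S_j$ the isolated sets. For $j<m$, the set $X_{j+1}$ has at least two vertices and is connected in the graph at level $j$. It therefore avoids $S_j$. Since $v_j\in S_j$, the roots are distinct.

For $i<j$, the path $\pi_i(v_j)$ joins $v_j$ to $v_i$ inside $X_i$. Its vertices in $X_j$ belong to $S_j$, so it avoids every $X_{j'}$ with $j'>j$. Consequently, $\pi_i(v_j)$ and $\pi_{i'}(v_{j'})$ are disjoint whenever $i<j<i'<j'$.

Take an order witnessing $\wcol_D(G)\le w$, and let $A_j$ be the set of vertices weakly $D$-reachable from $v_j$. These sets are distinct, because $v_j$ is the largest element of $A_j$. The sunflower lemma \cite{er} states that among more than $w!\,(t-1)^w$ distinct sets of size at most $w$, some $t$ have all pairwise intersections equal. Thus there are indices $i_1<\dots<i_{2w+2}$ whose sets meet pairwise in one set $A$, with $|A|\le w$.

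The $w+1$ paths $\pi_{i_{2t-1}}(v_{i_{2t}})$, for $1\le t\le w+1$, are pairwise disjoint. The least vertex of each is weakly $D$-reachable from both of its ends, so it lies in $A$. This contradicts $|A|\le w$.
\end{IEEEproof}

\subsubsection{Types}

For a nonempty tuple $\bar a$ in a colored graph, the \emph{pattern} $\pat_i(\bar a)$ records the colors of its entries and their pairwise distances, with values above $2\rho_i$ replaced by $\infty$. Define \emph{types} and \emph{local types} by $\tp_0=\ltp_0=\pat_0$ and
\begin{align*}
\tp_i(\bar a)&=\Bigl(\pat_i(\bar a),\ \bigl\{(j,d,\tp_{i-1}(\bar ab)):\ \dist(a_j,b)\le d,\ d\in\{0,\dots,\rho_i,\infty\}\bigr\}\Bigr),\\
\ltp_i(\bar a)&=\Bigl(\pat_i(\bar a),\ \bigl\{(j,d,\ltp_{i-1}(\bar ab)):\ \dist(a_j,b)\le d,\ d\in\{0,\dots,\rho_i\}\bigr\}\Bigr).
\end{align*}
Here $b$ ranges over the vertices, and $d=\infty$ imposes no condition. We always have $i\le q$ and $|\bar a|+i\le M$. For a fixed color set there are finitely many types, and we consider only those that occur in some graph.

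Below, ``determines'' means by a function that does not depend on the graph. Such a function is a fixed finite table, so local steps can apply it.

\begin{lemma}\label{lem:types}
Types have the following properties.
\begin{itemize}
\item[(a)] $\tp_i(\bar a)$ determines $\ltp_i(\bar a)$ and the truth at $\bar a$ of all formulas of quantifier rank at most $i$.
\item[(b)] $\ltp_i(\bar a)$ determines $\ltp_{i'}$ of every reordered nonempty subtuple, for all $i'\le i$.
\item[(c)] If $X\supseteq N_{4\rho_q}(\bar a)$ in $F$, then $\ltp_q(\bar a)$ is the same in $F$ and in $F[X]$.
\item[(d)] For tuples with $\dist(\bar a,\bar b)>2\rho_i$, the pair $\ltp_i(\bar a),\ltp_i(\bar b)$ determines $\ltp_i(\bar a\bar b)$.
\item[(e)] $\tp_i(\bar a)$ in a child $H^*$ determines $\tp_i(\bar a)$ in $H$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For (a), use induction on $i$. The pattern decides atomic formulas, and the triples with $d=\infty$ list the types of all extensions. Discarding those triples and converting the remaining third entries gives the local type. For (b), truncate the pattern, keep the triples with the relevant $j$ and $d$, and apply induction to their third entries.

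For (c), every vertex added in the recursive definition is within distance $\rho_q+\dots+\rho_1\le2\rho_q$ of $\bar a$. Every distance test concerns paths of length at most $2\rho_q$ from such a vertex, and these paths lie in $X$.

For (d), the joint pattern is determined because all cross distances are recorded as $\infty$. If $\dist(a_j,c)\le\rho_i$, then $\dist(\bar ac,\bar b)>\rho_i\ge2\rho_{i-1}$. By induction and (b), $\ltp_{i-1}(\bar a\bar bc)$ is determined by $\ltp_{i-1}(\bar ac)$ and $\ltp_i(\bar b)$. This gives all triples attached to entries of $\bar a$. Those attached to $\bar b$ are symmetric.

For (e), a shortest path either uses no removed edge or passes through $S$. Hence
\[
\dist_H(u,v)=\min\Bigl(\dist_{H^*}(u,v),\ \min_l\bigl(\dist_H(u,s_l)+\dist_H(v,s_l)\bigr)\Bigr).
\]
So the pattern in $H^*$ determines the pattern in $H$. By induction, each extension type $\theta^*$ in $H^*$ determines an extension type $\theta$ in $H$. The triple $(j,d,\theta)$ occurs in $H$ exactly when, for some such $\theta^*$, one of two conditions holds. Either $(j,d,\theta^*)$ occurs in $H^*$, or $(j,\infty,\theta^*)$ occurs in $H^*$ and the colors in $\theta^*$ show that $\dist_H(a_j,s_l)+\dist_H(b,s_l)\le d$ for some $l$.
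\end{IEEEproof}

To recover types from local types, we need a bounded amount of global information. For each $i<q$, each local type $\tau$ of rank $i$ of a single vertex, and each positive integer $d\le\rho_q$, choose any inclusion-maximal set of vertices of local type $\tau$ with pairwise distances greater than $d$. Record the minimum of its size and $M$. These numbers are \emph{scatter data} of the graph.

\begin{lemma}\label{lem:locality}
Any scatter data of a graph, together with $\ltp_i(\bar a)$, determine $\tp_i(\bar a)$.
\end{lemma}

\begin{IEEEproof}
The case $i=0$ is immediate. For $i\ge1$, induction converts every $\ltp_{i-1}(\bar ab)$ into $\tp_{i-1}(\bar ab)$. This handles the triples with finite $d$. It remains to determine the set of local types $\ltp_{i-1}(\bar ab)$ as $b$ ranges over all vertices.

Put $t=2\rho_{i-1}$. Call $b$ \emph{near} if $\dist(\bar a,b)\le t$, and \emph{far} otherwise. The near extensions are listed in $\ltp_i(\bar a)$. By Lemma~\ref{lem:types}(b,d), the local type of a far extension is determined by $\ltp_i(\bar a)$ and $\tau=\ltp_{i-1}(b)$. So it suffices to decide, for each $\tau$, whether a far vertex of local type $\tau$ exists. We call vertices of this local type $\tau$-vertices.

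The tuple $\bar a$ has fewer than $M^2$ pairs of entries. Hence there is a least $R\in\{8^et:0\le e<M^2\}$ for which no distance between entries lies in $(R,8R]$. Since $8R\le2\rho_i$, the pattern determines $R$. Being at distance at most $R$ is an equivalence relation on the entries, and distinct classes are more than $8R$ apart.

Group the near $\tau$-vertices by the class to which they are near. Distances within a group are at most $R+2t\le3R$. Distances between groups exceed $8R-2t>3R$. The number $g<M$ of nonempty groups can be read from the triples with $d=t$.

The triples with $d=4R\le\rho_i$ show whether a far $\tau$-vertex lies within distance $4R$ of $\bar a$. Indeed, their third entries record both $\tau$ and all distances up to $t$. If there is such a vertex, we are done. Otherwise every far $\tau$-vertex is more than $4R-t\ge3R$ from every near one. A maximal set of $\tau$-vertices with pairwise distances greater than $3R$ then has exactly one vertex in each group. It has a further vertex exactly when a far $\tau$-vertex exists. Thus we compare the recorded number for $(\tau,3R)$ with $g$.
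\end{IEEEproof}

Once the local types of single vertices are known, a linear plan computes scatter data for all members of a family. For each $\tau$ and $d$, repeat the following $M$ times in every member: choose an unmarked $\tau$-vertex, if there is one, and mark its $d$-neighborhood. If fewer than $M$ vertices are chosen, they form a maximal set. Otherwise they extend to a maximal set of size at least $M$.

\subsubsection{Evaluation}

Let $F$ be a member of some $\mathcal F_j$, let $a$ be a vertex of $F$, and let $I\subseteq\{1,\dots,k\}$. For a type $\theta$ and a local type $\lambda$, define
\[
Z^F_{I,\theta}(a)=\sum_{\bar b\,:\,\tp_q(a\bar b)=\theta}\ \prod_{i\in I}V_i(b_i),
\qquad
L^F_{I,\lambda}(a)=\sum_{\bar b\,:\,\ltp_q(a\bar b)=\lambda}\ \prod_{i\in I}V_i(b_i).
\]
Here $\bar b=(b_i)_{i\in I}$ ranges over tuples in $F$, and types are taken in $F$. These are constantly many numbers per vertex. For $I=\emptyset$ they indicate the type and local type of $a$. They then involve no weights, and we keep them in integer columns.

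The \emph{components} of $\lambda$ are those of the graph on tuple positions that joins two positions whose entries are at distance at most $2\rho_q$. Call $\lambda$ \emph{connected} if it has one component. We compute all the numbers above for $j=m,m-1,\dots,0$, in three steps per level.

\textbf{Step 1: connected local types.} At level $m$, the graph $F$ is edgeless by Lemma~\ref{lem:depth}. The only tuple that starts with $a$ and has a connected local type is $(a,\dots,a)$. Its local type is determined by the color of $a$, and its weight is $\prod_{i\in I}V_i(a)$.

At an earlier level, let $P$ be the part containing $a$, and put $H=F[X(P)]$. A tuple $a\bar b$ with a connected local type, in either $F$ or $H$, lies within distance $2k\rho_q$ of $a$ in $F$. Its $4\rho_q$-neighborhood is therefore contained in $N_r(a)\subseteq X(P)$. Lemma~\ref{lem:types}(c) gives $L^F_{I,\lambda}(a)=L^H_{I,\lambda}(a)$ for connected $\lambda$. By Lemma~\ref{lem:types}(a,e), the latter is a fixed sum of numbers $Z^{H^*}_{I,\theta}(a)$, which have already been computed. One lookup retrieves them.

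\textbf{Step 2: disconnected local types.} We use induction on the number of components of $\lambda$. Let $J\subseteq I$ be a component that does not contain the position of $a$. Let $\lambda''$ be the restriction of $\lambda$ to $J$, and let $\lambda'$ be its restriction to the other positions. With $l=\min J$, the total weight of the tuples of local type $\lambda''$ is
\[
T^F=\sum_{b\in F}V_l(b)\,L^F_{J\setminus\{l\},\lambda''}(b).
\]
Since $\lambda''$ is connected, Step 1 and operation (T2) give $T^F$.

The product $L^F_{I\setminus J,\lambda'}(a)\,T^F$ is the total weight of the tuples $a\bar b$ whose two restrictions have local types $\lambda'$ and $\lambda''$. By Lemma~\ref{lem:types}(d), such a tuple has local type $\lambda$ exactly when its two parts are more than $2\rho_q$ apart. Therefore
\[
L^F_{I,\lambda}(a)=L^F_{I\setminus J,\lambda'}(a)\,T^F-\sum_\nu L^F_{I,\nu}(a),
\]
where $\nu$ ranges over the local types with these two restrictions in which the parts are at distance at most $2\rho_q$. The type $\lambda'$ and all these $\nu$ have fewer components than $\lambda$, so their values are available.

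\textbf{Step 3: types.} Step 1 with $I=\emptyset$ and Lemma~\ref{lem:types}(b) give the local types of single vertices. Compute scatter data of $F$ and attach them to its vertices. By Lemma~\ref{lem:locality}, these data select one of finitely many maps $\Phi$ from local types to types, and
\[
Z^F_{I,\theta}(a)=\sum_{\lambda\,:\,\Phi(\lambda)=\theta}L^F_{I,\lambda}(a).
\]
This is a local computation.

There are $m+1$ levels, each with $O(n)$ vertices and edges in total, and each uses constantly many operations on tables of size $O(n)$. The whole procedure is therefore a linear plan. By \eqref{eq:graphquery} and Lemma~\ref{lem:types}(a), $U(a)$ is the sum of $Z^G_{\{1,\dots,k\},\theta}(a)$ over the types $\theta$ that satisfy $\psi$. Lemma~\ref{lem:plan} turns the plan into a network, and one more head fetches $U(a)$ to the token $\Elem(a)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:limit}}

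We use a theorem of Raz and Shpilka \cite{rs}. For every fixed depth and over any field, arithmetic circuits with unbounded fan-in that multiply two $N\times N$ matrices need $\omega(N^2)$ wires.

Take elements $1,\dots,N$ and $e_{ij}$ for $1\le i,j\le N$. Besides the facts $\Elem$, include $\mathrm{Row}(e_{ij},i)$, $\mathrm{Col}(e_{ij},j)$, $A(e_{ij})$ and $B(e_{ij})$. Give the last two the weights $A_{ij}$ and $B_{ij}$, and give all other facts weight $1$. Then $n=O(N^2)$. Every edge of the Gaifman graph meets some $e_{ij}$, and each $e_{ij}$ has degree at most two. So this graph is $2$-degenerate.

Use the atoms $A(y)$ and $B(z)$ and the formula
\[
\varphi(x,y,z)=\exists i\,\exists j\,\exists l\ \ \mathrm{Row}(x,i)\wedge\mathrm{Col}(x,l)\wedge\mathrm{Row}(y,i)\wedge\mathrm{Col}(y,j)\wedge\mathrm{Row}(z,j)\wedge\mathrm{Col}(z,l).
\]
The resulting query satisfies $U(e_{il})=\sum_jA_{ij}B_{jl}$.

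Suppose that a network computes it. Fix $N$ and the order of the facts. The integer registers do not depend on the weights, so they are constants. A local step on real registers costs $O(n)$ wires. A head with real values also costs $O(n)$ wires, since we can sum the values once for each key and send that sum to the matching queries. We obtain circuits of constant depth with $O(N^2)$ wires for matrix multiplication, a contradiction. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{vaswani} A. Vaswani et al., ``Attention is all you need,'' in \emph{NeurIPS}, 2017.

\bibitem{zcc} J. Zhang, Y. Chen, and J. Chen, ``Join-chain network: A logical reasoning view of the multi-head attention in transformer,'' arXiv:2210.02729, 2022.

\bibitem{yannakakis} M. Yannakakis, ``Algorithms for acyclic database schemes,'' in \emph{VLDB}, 1981.

\bibitem{ms} W. Merrill and A. Sabharwal, ``Exact expressive power of transformers with padding,'' in \emph{NeurIPS}, 2025. arXiv:2505.18948.

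\bibitem{yehudai} G. Yehudai, C. Sanford, M. Bechler-Speicher, O. Fischer, R. Gilad-Bachrach, and A. Globerson, ``Depth-width tradeoffs for transformers on graph tasks,'' in \emph{NeurIPS}, 2025. arXiv:2503.01805.

\bibitem{sht} C. Sanford, D. Hsu, and M. Telgarsky, ``Representational strengths and limitations of transformers,'' in \emph{NeurIPS}, 2023. arXiv:2306.02896.

\bibitem{sparsity} J. Ne\v{s}et\v{r}il and P. Ossona de Mendez, \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.

\bibitem{dkt} Z. Dvo\v{r}\'ak, D. Kr\'al', and R. Thomas, ``Testing first-order properties for subclasses of sparse graphs,'' \emph{J. ACM}, vol. 60, 2013.

\bibitem{torunczyk} S. Toru\'nczyk, ``Aggregate queries on sparse databases,'' in \emph{PODS}, 2020. arXiv:1912.12338.

\bibitem{pst} M. Pilipczuk, S. Siebertz, and S. Toru\'nczyk, ``Parameterized circuit complexity of model checking first-order logic on sparse structures,'' arXiv:1805.03488, 2018.

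\bibitem{blin} L. Blin, F. V. Fomin, P. Fraigniaud, S. Gay, P. Golovach, P. Montealegre, I. Rapaport, and I. Todinca, ``What can be computed locally revisited: First-order logic on sparse graphs in distributed computing,'' arXiv:2411.14825.

\bibitem{gks} M. Grohe, S. Kreutzer, and S. Siebertz, ``Deciding first-order properties of nowhere dense graphs,'' \emph{J. ACM}, vol. 64, 2017.

\bibitem{gs26} M. Grohe and N. Schweikardt, ``A rank-preserving Gaifman normal form,'' arXiv:2606.11993, 2026.

\bibitem{dt} J. Dreier and S. Toru\'nczyk, ``A rank-preserving locality theorem,'' arXiv:2606.23180, 2026.

\bibitem{gs18} M. Grohe and N. Schweikardt, ``First-order query evaluation with cardinality conditions,'' in \emph{PODS}, 2018.

\bibitem{cn} N. Chiba and T. Nishizeki, ``Arboricity and subgraph listing algorithms,'' \emph{SIAM J. Comput.}, vol. 14, 1985.

\bibitem{ls} Q. C. Liu and C. Seshadhri, ``Brief announcement: Improved massively parallel triangle counting in $O(1)$ rounds,'' in \emph{PODC}, 2024.

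\bibitem{zhu} X. Zhu, ``Colouring graphs with bounded generalized colouring number,'' \emph{Discrete Math.}, vol. 309, 2009.

\bibitem{shazeer} N. Shazeer, ``GLU variants improve transformer,'' arXiv:2002.05202, 2020.

\bibitem{rasp} G. Weiss, Y. Goldberg, and E. Yahav, ``Thinking like transformers,'' in \emph{ICML}, 2021.

\bibitem{bklp} P. Barcel\'o, A. Kozachinskiy, A. W. Lin, and V. Podolskii, ``Logical languages accepted by transformer encoders with hard attention,'' in \emph{ICLR}, 2024.

\bibitem{ysca} A. Yang, L. Strobl, D. Chiang, and D. Angluin, ``Simulating hard attention using soft attention,'' arXiv:2412.09925, 2024.

\bibitem{gsz} M. T. Goodrich, N. Sitchinava, and Q. Zhang, ``Sorting, searching, and simulation in the MapReduce framework,'' in \emph{ISAAC}, 2011.

\bibitem{er} P. Erd\H{o}s and R. Rado, ``Intersection theorems for systems of sets,'' \emph{J. London Math. Soc.}, vol. 35, 1960.

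\bibitem{rs} R. Raz and A. Shpilka, ``Lower bounds for matrix product in bounded depth circuits with arbitrary gates,'' \emph{SIAM J. Comput.}, vol. 32, 2003.

\end{thebibliography}

\end{document}
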